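# Exact Supporting Hyperplanes, Away from the Sum Rate, for Almost All Broadcast Channels with Large Output Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blahut–Arimoto algorithms have been designed for the supporting hyperplanes of Marton's inner bound and the UV outer bound. When the two values differ, they leave the capacity region undetermined. We show that for a typical channel with large output alphabets and unequal weights, the inner value is exact. Fix any finite input alphabet, and draw the transition matrices of the two receivers uniformly among those with $N$ outputs. For every $\delta>0$ and every weight $\mu$ with $|\mu-1|\ge\delta/\sqrt N$, randomized time division attains the maximum of $\mu R_Y+R_Z$ over the capacity region with probability tending to one. The nontrivial weights are $\mu=1+\nu/\sqrt N$, and for each $\nu\neq0$ the UV outer bound is strictly larger there with probability bounded away from zero. The converse uses two auxiliary receivers, one a degraded version of the other. The sum rate $\mu=1$ is not settled.

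**Keywords:** broadcast channel; capacity region; Marton's inner bound; randomized time division; UV outer bound; auxiliary receiver

## 1. Introduction

The two-receiver broadcast channel $p(y,z|x)$ goes back to Cover [1]. Its capacity region is known when the receivers are ordered and when one of them is deterministic [2]. For other channels, the usual tools are Marton's inner bound (MIB) [3], the UV outer bound (UVOB) [4], and the auxiliary receiver bounds of Gohari and Nair [5].

Dou et al. [6] developed Blahut–Arimoto algorithms for the supporting hyperplanes of MIB and UVOB. One of their aims was to search through channel matrices and test whether the two bounds meet. This raises a question: on a typical matrix where they do not meet, which value is correct?

Answers are known for structured channels. MIB is optimal, and UVOB can be loose, for certain product channels [7] and sum channels [8]. These families have zero volume among all transition matrices. In the other direction, Huang, Liu and Liu [9] showed that MIB is not always optimal. The characterization in [10] takes a union over auxiliary alphabets of all sizes and gives no error bound at a fixed size.

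The scheme studied here is randomized time division (RTD) [11]. A common layer tells both receivers which of them is served in each channel use. For binary inputs, RTD attains the sum rate of MIB [12]. For larger input alphabets it can be strictly worse than MIB.

Consider private messages. Let $T(\mu)$, $M(\mu)$, $C(\mu)$ and $G(\mu)$ be the maxima of $\mu R_Y+R_Z$ over the RTD region, MIB, the capacity region and UVOB, respectively. Then
$$T(\mu)\le M(\mu)\le C(\mu)\le G(\mu).$$
All four depend only on the marginal channels $p(y|x)$ and $p(z|x)$.

**Theorem 1.** *Fix $|\mathcal X|=k\ge2$ and let $|\mathcal Y|=|\mathcal Z|=N$. Draw the $2k$ rows of $p(y|x)$ and $p(z|x)$ independently and uniformly from the probability simplex.*

*(a) For every $\delta>0$,*
$$\lim_{N\to\infty}\ \inf_{\mu>0,\ |\mu-1|\ge\delta/\sqrt N}\ \Pr\{T(\mu)=M(\mu)=C(\mu)\}=1 .$$

*(b) For every real $\nu\ne0$ and $\mu_N=1+\nu/\sqrt N$,*
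$$\liminf_{N\to\infty}\ \Pr\{T(\mu_N)=M(\mu_N)=C(\mu_N)<G(\mu_N)\}>0 .$$

The equalities are exact at finite $N$, with no error term. The scale $1/\sqrt N$ is the one on which the boundary of the region bends. When $\sqrt N|\mu-1|\to\infty$, it is optimal with high probability to serve only one receiver.

To our knowledge, part (b) gives the first sets of channels of positive volume on which a supporting hyperplane of the capacity region is known and lies strictly below that of UVOB. It does so for every input alphabet. An earlier result in a similar spirit is [13], where superposition coding is shown to be optimal for most Poisson broadcast channels. Table 1 compares these results.

**Table 1.** Capacity results related to Theorem 1.

| Channels | Reference | Scheme | What is determined | UVOB |
|---|---|---|---|---|
| ordered receivers | [2] | superposition | region | tight |
| most Poisson channels | [13] | superposition | region | tight |
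| classes of products and sums | [7,8] | MIB | region | can be loose |
| almost all, large outputs, any input alphabet | this paper | RTD | each hyperplane away from the sum rate | can be loose |

The use of auxiliary receivers comes from [5]; see also [8,14] for bounds with two of them. We combine it with the telescoping argument behind the more capable order [2,15] and with an inequality of Shearer type [16]. The main work is to construct auxiliary receivers for which nothing is lost.

**Notation.** Logarithms are natural, and $\bar\alpha=1-\alpha$. The simplex of input distributions is $\Delta$, with vertices $e_x$ and uniform distribution $u$.

A channel $S$ with input alphabet $\mathcal X$ is identified with its finite list of columns $S(s|\cdot)\in\mathbb R^k$. It is *positive* if all its entries are positive. Its mutual information under $q\in\Delta$ is
$$f_S(q)=\sum_s\kappa(S(s|\cdot),q),\qquad \kappa(a,q)=\sum_xq_xa_x\ln\frac{a_x}{a\cdot q}.$$
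The function $\kappa$ is homogeneous of degree one in $a$ and vanishes when $q$ is a vertex.

The mixture $\bigoplus_i\theta_iS_i$ uses $S_i$ with probability $\theta_i$ and reveals $i$. With the remaining probability it outputs an erasure. Its mutual information is $\sum_i\theta_if_{S_i}$.

Section 2 reviews RTD and two comparison inequalities. Section 3 gives the outer bound. Section 4 proves Theorem 1(a), and Section 5 proves Theorem 1(b). Longer proofs are in the appendices.

## 2. Mathematical Background

### 2.1. Randomized Time Division

Split the alphabet of an auxiliary variable $W$ into a part serving $Y$ and a part serving $Z$. Record the conditional laws $q(\cdot|w)$ on the two parts as measures $\pi_Y,\pi_Z$ on $\Delta$. We write $\pi$ both for this pair and for its sum, which is a probability measure with barycenter $\bar q$.

The RTD region is the union over $\pi$ of the nonnegative pairs satisfying
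$$
\begin{aligned}
R_Y&\le I(W;Y)+\textstyle\int f_Y\,d\pi_Y,\\
R_Z&\le I(W;Z)+\textstyle\int f_Z\,d\pi_Z,\\
R_Y+R_Z&\le\min\{I(W;Y),I(W;Z)\}+\textstyle\int f_Y\,d\pi_Y+\int f_Z\,d\pi_Z .
\end{aligned}\tag{1}
$$
This is MIB with $(U,V)=(X,\varnothing)$ on the first part and $(U,V)=(\varnothing,X)$ on the second. By Carathéodory's theorem, allowing arbitrary Borel measures does not change the region.

For $\mu\ge1$ and $\alpha\in[0,1]$, define
$$F_\alpha=(\mu-\bar\alpha)f_Y+\bar\alpha f_Z,\qquad \Psi_\alpha=\bar\alpha(f_Y-f_Z),\qquad \Phi_\alpha=\alpha f_Z-(\mu-\bar\alpha)f_Y,$$
$$L(\alpha,\pi)=F_\alpha(\bar q)+\int\Psi_\alpha\,d\pi_Y+\int\Phi_\alpha\,d\pi_Z .$$
The next lemma is the RTD form of the max–min exchange used in [6,7] (proof in Appendix A).

**Lemma 1.** *Let $Y,Z$ be positive and $\mu\ge1$. Then $T(\mu)=\max_\pi\min_\alpha L(\alpha,\pi)$, and a saddle point $(\alpha,\pi)$ exists. For each saddle point there is a linear function $\Lambda\ge\max\{\Psi_\alpha,\Phi_\alpha\}$ such that:*

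1. *$T(\mu)=\max_\Delta(F_\alpha+\Lambda)$;*
2. *$\pi_Y$ is carried by $\{\Lambda=\Psi_\alpha\}$, and $\pi_Z$ by $\{\Lambda=\Phi_\alpha\}$;*
3. *if $0<\alpha<1$, then $\int(f_Y-f_Z)\,d\pi=(f_Y-f_Z)(\bar q)$.*

### 2.2. Comparing Channels over a Block

In the following lemma (proof in Appendix A), $(A,X^n)$ has an arbitrary distribution. The channels act memorylessly on $X^n$, and $\bar q$ is the average of the laws of $X_1,\dots,X_n$.

**Lemma 2.**

1. *If $J$ is a degraded version of $K$ and $S=\alpha K\oplus\bar\alpha J$, then*
$$I(X^n;S^n|A)\ge\alpha I(X^n;K^n|A)+\bar\alpha I(X^n;J^n|A).$$
2. *If $f_S\le\mu f_{S'}+\Lambda$ on $\Delta$, with $\mu\ge1$ and $\Lambda$ linear, then*
$$I(X^n;S^n|A)\le\mu I(X^n;S'^n|A)+n\Lambda(\bar q).$$

## 3. An Outer Bound with a Degraded Pair of Auxiliary Receivers

The first two cases of the next theorem are classical. The third is the one that goes beyond UVOB (proof in Appendix A).

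**Theorem 2.** *Let $\mu\ge1$, and let $\Lambda$ be linear. Then $C(\mu)\le\max_\Delta(F_\alpha+\Lambda)$ in each of the following cases:*

1. *$\alpha=1$ and $\Lambda\ge\Phi_1$;*
2. *$\alpha=0$ and $\Lambda\ge\Psi_0$;*
3. *$0<\alpha<1$, and there are channels $J,K$, with $J$ a degraded version of $K$, such that on $\Delta$*
$$\bar\alpha(f_Y-f_J)\le\Lambda,\qquad f_J\le f_Z\le f_K,\qquad \alpha f_K+\bar\alpha f_J\le\mu f_Y .\tag{2}$$

By Lemma 1, we have $C(\mu)=T(\mu)$ whenever a saddle point has $\alpha\in\{0,1\}$. Otherwise it suffices to satisfy (2) for the $\alpha$ and $\Lambda$ of a saddle point.

We will choose $J$ so that $\bar\alpha(f_Y-f_J)$ is close to $\Lambda$ away from the vertices and drops to zero at the vertices. Informally, replacing $Y$ by $J$ then costs a fixed amount at each position where the input is still uncertain. Independence of the messages limits the combined number of positions left uncertain by one message and by the other. RTD obeys this limit, whereas UVOB does not impose it.

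## 4. Convergence Analysis

Throughout this section, $Y$ and $Z$ are the random channels of Theorem 1, and
$$\varepsilon=N^{-1/2},\qquad g_N=(f_Y-f_Z)/\varepsilon .$$
The lemmas and propositions are proved in Appendix B.

### 4.1. The Limit of a Random Channel

Let $\mathcal F$ be the space of $C^1$ functions on $\Delta$ whose gradient is $C^2$ along the relative interior of every face. Convergence in $\mathcal F$ means convergence in $C^1(\Delta)$, together with local $C^2$ convergence of the gradient on each such relative interior. Limits of functions are taken in this sense.

Let $\mathcal V$ be the linear span of the functions $f_S$ with $S$ positive.

**Lemma 3.** *Every polynomial that vanishes at the vertices of $\Delta$ is a limit of elements of $\mathcal V$.*

Let $a$ have independent unit exponential coordinates, and put $f(q)=\mathbb E\,\kappa(a,q)$. This function is symmetric and strictly concave, so its unique maximizer is $u$. It vanishes only at the vertices.

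**Lemma 4.** *The channels for all $N$ can be realized on one probability space so that, almost surely:*

1. *$(f_Y-f)/\varepsilon$ and $(f_Z-f)/\varepsilon$ converge in $\mathcal F$, and hence $g_N\to g$ for some $g\in\mathcal F$;*
2. *for every nonempty open cone in $(0,\infty)^k$, the total $\ell_1$ norm of the columns of $Y$ in that cone is bounded away from zero for large $N$.*

*The limit $g$ is a centered Gaussian field that vanishes at the vertices. If a continuous linear functional of $g$ has zero variance, then it annihilates every polynomial that vanishes at the vertices.*

### 4.2. Regularity of the Limiting Problem

The *face of $z\in\Delta$* is the smallest face containing $z$. The *jet* of a function at $z$ consists of its value and its gradient along that face. The *inward derivatives* at $z$ are the derivatives in the directions $e_x-z$ with $z_x=0$.

Call $D\in\mathcal F$ *stable* if it is nonnegative, has finitely many zeros, and satisfies two conditions at each zero:

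- its Hessian along the face is positive definite;
- its inward derivatives are positive.

For example, $f$ is stable.

**Lemma 5.** *Let $D$ be stable and $D_N\to D$. For large $N$ and each zero $z$ of $D$, the restriction of $D_N$ to the face of $z$ has a unique critical point $z_N$ near $z$, and $z_N\to z$. (For a vertex, $z_N=z$.)*

*If all $D_N(z_N)\ge0$, then $D_N>0$ outside the points $z_N$. If all $D_N(z_N)=0$, then $D_N$ is stable. The same statements hold on $\Delta$ with open neighborhoods of some vertices removed, provided no zero lies on their boundaries.*

Fix $\nu\in(0,\infty)$, and put
$$\psi_\alpha=\bar\alpha g,\qquad\varphi_\alpha=-\alpha g-\nu f .$$
These are the limits of $\Psi_\alpha/\varepsilon$ and $\Phi_\alpha/\varepsilon$ when $(\mu-1)/\varepsilon\to\nu$.

A *balanced configuration* is a triple $(\alpha,\ell,\pi)$ such that:

- $\ell$ is linear and $\ell\ge\max\{\psi_\alpha,\varphi_\alpha\}$;
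- $\pi_Y$ is carried by $\{\ell=\psi_\alpha\}$, and $\pi_Z$ by $\{\ell=\varphi_\alpha\}$;
- $\pi$ has barycenter $u$, and $\int g\,d\pi=g(u)$.

Evaluation at the vertices shows that $\ell\ge0$.

We say that the *corner case* occurs if $g$ or $\varphi_1$ lies below its tangent plane at $u$ on all of $\Delta$.

**Proposition 1.** *For fixed $\nu\in(0,\infty)$, the following hold almost surely.*

1. *Let $D$ be $g$ or $\varphi_1$. If $\ell\ge D$ is linear and $u$ is in the convex hull of $\{\ell=D\}$, then $\ell-D$ is stable. If $u$ is itself a zero of $\ell-D$, it is the only zero.*
2. *Outside the corner case, no balanced configuration has $\alpha=0$. In every balanced configuration with $0<\alpha<1$, both $\ell-\psi_\alpha$ and $\ell-\varphi_\alpha$ are stable.*
3. *Outside the corner case, no balanced configuration with $\alpha=1$ has both of the following properties: $\pi_Z$ gives no mass to the vertices, and $\pi_Y$ maximizes $\int g\,d\pi_Y$ among measures with the same $\int q\,d\pi_Y$.*

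### 4.3. Construction of the Auxiliary Receivers

We need two tools. The first provides a degraded pair of channels whose difference in mutual information is almost linear.

**Lemma 6.** *For each $x$ and small $t>0$, there is a function $\chi_x^t=\theta(f_{S^+}-f_{S^-})$, where $\theta>0$, the channels $S^\pm$ are positive, and $S^-$ is a degraded version of $S^+$. It satisfies $0\le\chi_x^t(q)\le q_x$. For every $\eta\in(0,1/3)$:*

1. *$\chi_x^t\to q_x$ with all derivatives on $\{q_x\le1-\eta\}$ as $t\to0$;*
2. *$\chi_x^t(q)\ge(1-q_x)/(2\eta)$ on $\{q_x\ge1-\eta\}$ for all small $t$.*

The second tool finds approximate copies of a given channel inside $Y$.

**Lemma 7.** *Assume item 2 of Lemma 4, and let $S$ be a positive channel.*

1. *There is $\rho>0$ such that, for large $N$, the mixture $\rho S$ is a degraded version of $Y$.*
2. *For every $\Theta>0$ and large $N$, there is a channel $Y'$ with an erasure output of probability $\varepsilon\Theta$ such that $(f_Y-f_{Y'})/\varepsilon\to\Theta f_S$.*

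**Proposition 2.** *Assume items 1 and 2 of Lemma 4. Let $\mu_N=1+\varepsilon\nu_N$ with $\nu_N\to\nu\in(0,\infty)$, and let $\alpha_N\to\alpha\in(0,1)$. Let $\ell_N\to\ell$ be linear functions with $\varepsilon\ell_N\ge\max\{\Psi_{\alpha_N},\Phi_{\alpha_N}\}$.*

*If $\ell-\psi_\alpha$ and $\ell-\varphi_\alpha$ are stable, then for large $N$ there are channels $J,K$ as in case 3 of Theorem 2, with parameters $\mu_N$, $\alpha_N$ and $\Lambda=\varepsilon\ell_N$.*

### 4.4. Proof of Theorem 1(a)

Exchanging the receivers replaces $\mu$ by $1/\mu$. After passing to subsequences, it therefore suffices to treat $\mu_N=1+\varepsilon\nu_N$ with $\nu_N\to\nu\in(0,\infty]$. On the probability space of Lemma 4, we show that almost surely $C(\mu_N)=T(\mu_N)$ for all large $N$.

**Infinite $\nu$.** We have $f_Y+g_N/\nu_N\to f$. By Lemma 5 this function is eventually nonnegative, which says that $\Phi_1\le0$. Case 1 of Theorem 2 with $\Lambda=0$ gives $C(\mu_N)\le\mu_N\max f_Y\le T(\mu_N)$.

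From now on $\nu$ is finite, and $g$ satisfies Proposition 1.

**The corner case.** Suppose that $g$ lies below its tangent plane at $u$. Let $q_N\to u$ maximize $f_Y$, and let $\Lambda$ be the tangent plane of $\Psi_0$ at $q_N$. Proposition 1(1) and Lemma 5 give $\Lambda\ge\Psi_0$ for large $N$.

The concave function $F_0+\Lambda$ agrees to first order at $q_N$ with $F_0+\Psi_0=\mu_Nf_Y$. Hence its maximum is $\mu_N\max f_Y$, and case 2 of Theorem 2 gives $C(\mu_N)\le T(\mu_N)$.

If instead $\varphi_1$ lies below its tangent plane, use case 1, the maximizer of $f_Z$, and the identity $F_1+\Phi_1=f_Z$ in the same way.

**The remaining case.** Suppose that $C(\mu_N)>T(\mu_N)$ along a subsequence. Take saddle points $(\alpha_N,\pi^N)$ and functions $\Lambda=\varepsilon\ell_N$ from Lemma 1. Theorem 2 forces $0<\alpha_N<1$. Assign all mass at the vertices to $\pi_Y^N$, which does not change $L$.

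Since $T(\mu_N)\ge\max f_Z$, the barycenters $\bar q_N$ tend to $u$. Also $\ell_N\ge0$, and $\ell_N(\bar q_N)$ is bounded by Lemma 1(2). Thus the $\ell_N$ are bounded. A further subsequence of $(\alpha_N,\ell_N,\pi^N)$ converges, weakly in the last coordinate, to a balanced configuration $(\alpha,\ell,\pi)$. Proposition 1(2) gives $\alpha>0$.

Suppose $\alpha=1$. We check the two properties in Proposition 1(3).

- The measure $\pi_Y$ lives on the face $\{\ell=0\}$, whose vertices are zeros of $\ell-\varphi_1$. So Proposition 1(1) applies, and $\ell-\varphi_1$ is stable. By Lemma 5, the measures $\pi_Z^N$ stay away from the vertices. Hence $\pi_Z$ gives them no mass.
- The measure $\pi_Y^N$ is carried by the set where $g_N$ touches its linear majorant $\ell_N/\bar\alpha_N$. It therefore maximizes $\int g_N\,d\pi_Y^N$ for its first moment. This property passes to the limit, because the upper concave envelope on $\Delta$ is continuous in both the function and the point.

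This contradicts Proposition 1(3).

Thus $0<\alpha<1$. Proposition 1(2), Proposition 2 and Theorem 2 now give
$$C(\mu_N)\le\max_\Delta(F_{\alpha_N}+\varepsilon\ell_N)=T(\mu_N)$$
for large $N$ in the subsequence, which is a contradiction. ∎

## 5. Comparison with the UV Outer Bound

UVOB is the union over $q(u,v,x)$ of the nonnegative pairs with $R_Y\le I(U;Y)$, $R_Z\le I(V;Z)$ and
$$R_Y+R_Z\le\min\{I(U;Y)+I(X;Z|U),\ I(V;Z)+I(X;Y|V)\}.$$

**Proposition 3.** *If $\mu_N\ge1$ and $\sqrt N(\mu_N-1)\to\nu<\infty$, then*
$$\liminf_{N\to\infty}\Pr\{G(\mu_N)\ge T(\mu_N)+N^{-1/2}\}>0 .$$

The proof is in Appendix C. Together with Theorem 1(a) and the symmetry between the receivers, it gives Theorem 1(b).

## 6. Discussion and Conclusions

### 6.1. Consequence for Computation

For the channels and weights of Theorem 1(a), the quantity targeted by the MIB algorithm of [6] is the weighted sum capacity. The variables $U$ and $V$ can be dropped, leaving the max–min problem of Lemma 1. That problem still involves concave envelopes, and we make no claim that Blahut–Arimoto iterations solve it globally.

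### 6.2. What Is Not Settled

The proof needs $\nu\neq0$. In Proposition 2, the term $\nu_Nf_Y$ absorbs small corrections of either sign while keeping $J$ a degraded version of $K$. At the sum rate this term disappears.

The theorem treats one deterministic weight at a time. It does not assert that the two regions coincide. We also give no explicit threshold for $N$, so small channels such as the binary skew-symmetric channel are not covered.

In conclusion, Marton's bound fails on some channels [9]. For every fixed input alphabet and each weight away from the sum rate, it is nevertheless exact on almost all channels with large outputs, and RTD already attains it.

## Appendix A. Proofs of Results in Sections 2 and 3

**Proof of Lemma 1.** Let $b_Y$ and $b$ be the right sides of the first and third inequalities in (1). Substituting $I(W;S)=f_S(\bar q)-\int f_S\,d\pi$ for $S=Y,Z$ gives
$$\min_\alpha L(\alpha,\pi)=(\mu-1)b_Y+b .$$
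This bounds $\mu R_Y+R_Z$ on (1). If $b\ge b_Y$, the pair $(b_Y,b-b_Y)$ satisfies (1) and attains the bound. Otherwise the bound is at most $\mu\max f_Y\le T(\mu)$. This proves the formula for $T(\mu)$.

The function $L$ is continuous, concave in $\pi$ and affine in $\alpha$, on compact convex sets. So a saddle point exists. Define
$$\Lambda(q)=T(\mu)-F_\alpha(\bar q)-\nabla F_\alpha(\bar q)\cdot(q-\bar q).$$
The derivative of $L(\alpha,\cdot)$ from $\pi$ toward a unit mass at $q$ is $\Psi_\alpha(q)-\Lambda(q)$ or $\Phi_\alpha(q)-\Lambda(q)$, according to the receiver served. Both are nonpositive by optimality.

Item 1 follows from the concavity of $F_\alpha$. Item 2 follows from
$$\int\Lambda\,d\pi=T(\mu)-F_\alpha(\bar q)=\int\Psi_\alpha\,d\pi_Y+\int\Phi_\alpha\,d\pi_Z .$$
Item 3 is the equation $\partial L/\partial\alpha=0$. ∎

**Proof of Lemma 2.** It suffices to treat constant $A$ and then average.

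For item 1, couple the channels so that $X_i\to K_i\to J_i$. Let $E$ be the random set of positions where $K$ is used. Given $E$,
$$I(X^n;K_E,J^n)=I(X^n;J^n)+\sum_{i\in E}\big[H(K_i|J^n,K_{E\cap[1,i-1]})-H(K_i|X_i,J_i)\big].$$
Replacing $K_{E\cap[1,i-1]}$ by $K^{i-1}$ can only decrease each bracket. The new brackets, summed over all $i$, equal $I(X^n;K^n)-I(X^n;J^n)$. Each $i$ belongs to $E$ with probability $\alpha$, so averaging over $E$ proves item 1.

For item 2 with $\mu=1$, put $Q_i=(S^{i-1},S'^{\,n}_{i+1})$. Replacing one output at a time gives
$$I(X^n;S^n)-I(X^n;S'^n)=\sum_i\big[I(X_i;S_i|Q_i)-I(X_i;S_i'|Q_i)\big]\le n\Lambda(\bar q).$$
For $\mu>1$, apply this to the mixture $\mu^{-1}S$ and to $\Lambda/\mu$. Then use item 1 with $K=S$ and $J$ constant. ∎

**Proof of Theorem 2.** Take a code with independent messages $M_Y,M_Z$, input $X^n=x^n(M_Y,M_Z)$ and average input law $\bar q$. For any channel $S$, define
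$$I_0(S)=\tfrac1nI(X^n;S^n),\quad I_1(S)=\tfrac1nI(X^n;S^n|M_Y),\quad I_2(S)=\tfrac1nI(X^n;S^n|M_Z).$$
Then $I_0(S)\le f_S(\bar q)$. Up to terms that vanish as the error probability tends to zero, Fano's inequality gives
$$R_Y\le I_0(Y)-I_1(Y),\quad R_Y\le I_2(Y),\quad R_Z\le I_0(Z)-I_2(Z),\quad R_Z\le I_1(Z).$$

In case 1, use
$$\mu R_Y+R_Z\le\mu I_0(Y)+[I_1(Z)-\mu I_1(Y)].$$
In case 2, use
$$\mu R_Y+R_Z\le(\mu-1)I_0(Y)+I_0(Z)+[I_2(Y)-I_2(Z)].$$
Each bracket is at most $\Lambda(\bar q)$ by Lemma 2(2).

In case 3, start from
$$\mu R_Y+R_Z\le\mu[I_0(Y)-I_1(Y)]+\alpha I_1(Z)+\bar\alpha[I_0(Z)-I_2(Z)].$$
Independence of the messages gives
$$I_1(J)+I_2(J)-I_0(J)=\tfrac1nI(M_Y;M_Z|J^n)\ge0 .$$
Adding $\bar\alpha$ times this quantity yields
$$
\begin{aligned}
\mu R_Y+R_Z\le{}&(\mu-\bar\alpha)I_0(Y)+\bar\alpha I_0(Z)+\bar\alpha[I_0(Y)-I_0(J)]\\
&+\bar\alpha[I_2(J)-I_2(Z)]+[\alpha I_1(Z)+\bar\alpha I_1(J)-\mu I_1(Y)].
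\end{aligned}
$$
By (2) and Lemma 2(2), the first line is at most $F_\alpha(\bar q)+\Lambda(\bar q)$, and $I_2(J)\le I_2(Z)$. By both parts of Lemma 2,
$$\alpha I_1(Z)+\bar\alpha I_1(J)\le\alpha I_1(K)+\bar\alpha I_1(J)\le I_1(\alpha K\oplus\bar\alpha J)\le\mu I_1(Y).$$
Thus the second line is nonpositive. ∎

## Appendix B. Proofs of Results in Section 4

**Proof of Lemma 3.** For $b\in\mathbb R^k$ and $r\ge2$,
$$\frac{d^r}{dt^r}\kappa(\mathbf 1+tb,q)\Big|_{t=0}=(-1)^r(r-2)!\Big[\sum_xq_xb_x^r-(b\cdot q)^r\Big].\tag{3}$$
This derivative is a limit, with all derivatives in $q$, of difference quotients $\sum_i\gamma_i\kappa(\mathbf 1+t_ib,q)$ with $\sum_i\gamma_i(\mathbf 1+t_ib)=0$.

The positive and negative terms give two lists of positive columns with equal sums. Scale both lists down and append the same complementary column. They become two positive channels, so each quotient lies in $\mathcal V$.

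Every polynomial on $\Delta$ can be made homogeneous of some degree $r\ge2$. It is then a combination of powers $(b\cdot q)^r$. If it vanishes at the vertices, it is a combination of the brackets in (3). ∎

**Proof of Lemma 4.** Let $a_1,\dots,a_N$ be independent copies of $a$, with average $s$. The columns of $Y$ can be taken to be $a_y/(Ns)$, with coordinatewise division. Thus
$$f_Y(q)=\frac1N\sum_y\kappa(a_y/s,q),\qquad \partial_{q_x}\kappa(a,q)=a_x\ln\frac{a_x}{a\cdot q}-a_x .$$

We use standard empirical process results [17]. Consider the functions $a\mapsto a_x\ln(a\cdot q')$ with $q'\ge0$ and $\frac12\le\|q'\|_1\le2$. They form a VC-subgraph class with a square-integrable envelope, and they are $L^2$-continuous in $q'$. On compact subsets of an open face, their derivatives of each positive order along that face are bounded by a constant times $a_x$. Hence all the classes needed for convergence in $\mathcal F$ are Donsker.

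Since $0\le a_xq_x/(a\cdot q)\le1$, the map $s\mapsto\mathbb E\,\kappa(a/s,\cdot)$ is differentiable into $\mathcal F$. Let $b_x$ be its partial derivatives at $s=\mathbf 1$. The delta method gives
$$\sqrt N(f_Y-f)=\frac1{\sqrt N}\sum_y\Big[\kappa(a_y,\cdot)-f+\sum_x(a_{y,x}-1)b_x\Big]+o_P(1),\tag{4}$$
which converges in law to a Gaussian element of $\mathcal F$. The same holds independently for $Z$.

The empirical law of the vectors $a_y/s$ converges to the law of $a$, which has full support. Skorokhod's representation theorem now gives items 1 and 2.

Suppose that a continuous linear functional $\lambda$ satisfies $\operatorname{Var}\lambda(g)=0$. By (4), $\lambda(\kappa(a,\cdot))$ is affine in $a$, and by homogeneity it is linear. Therefore $\lambda(f_S)=\lambda(\kappa(\mathbf 1,\cdot))=0$ for every positive $S$. Lemma 3 finishes the proof. ∎

**Proof of Lemma 5.** Away from the zeros, uniform convergence gives $D_N>0$. Near a zero $z$, the restriction of $D_N$ to the face of $z$ is uniformly strictly convex. It has a unique minimizer $z_N$ there, and $z_N\to z$.

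For $q$ near $z$, let $r=\sum_{x:z_x=0}q_x$. Let $q'$ be the normalized restriction of $q$ to the support of $z$. The inward derivatives are positive and the convergence is in $C^1$, so for some $c>0$ independent of $N$,
$$D_N(q)\ge D_N(q')+cr\ge D_N(z_N)+c\|q'-z_N\|^2+cr .$$
All the claims follow. The argument is local, which gives the last sentence. ∎

**Proof of Proposition 1.** We use Bulinskaya's lemma ([18], Proposition 6.11) in the following form. Let $\xi$ be a Gaussian field from a $d$-dimensional manifold to $\mathbb R^{d'}$, with $C^1$ paths and nondegenerate covariance at every point. If $d'>d$, then almost surely $\xi$ has no zero.

*The count.* In each item, Carathéodory's theorem gives distinct contact points $z_1,\dots,z_m$ and weights $w_j>0$ with $\sum_jw_jz_j=u$. In items 2 and 3 we also keep the balance equation
$$\sum_jw_jg(z_j)=g(u).\tag{5}$$
There are countably many choices of $m$, of the faces of the $z_j$, and of the receiver served at each point. Fix one choice, and let $d_j$ be the dimension of the face of $z_j$.

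The vectors $w_jz_j$ range over an open subset of an affine space of dimension $\sum_j(d_j+1)-k$. Suppose that the majorants depend on $p$ parameters. Contact at a nonvertex point prescribes the jet of $g$ there, which is $d_j+1$ equations. Contact at a vertex sets one coefficient of a majorant to zero, which removes one parameter. Without (5), the number of unknowns minus the number of equations is therefore $p-k$.

At distinct points, the following functionals are linearly independent on polynomials that vanish at the vertices: values at nonvertex points, first derivatives, and second derivatives along faces. By Lemma 4, their values on $g$ are jointly nondegenerate. Equation (5) can be added to them if $u$ is not a contact point. So each overdetermined system below almost surely has no solution.

When the count is zero, each of the following makes the system overdetermined:

- a further contact on a face of dimension $d\ge1$, which adds $d$ unknowns and $d+1$ equations;
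- a further contact at a vertex, which removes a parameter;
- a singular Hessian at $z_j$, which adds a unit null vector ($d_j-1$ unknowns) and $d_j$ equations;
- a vanishing inward derivative, which adds one equation.

Thus a count of zero implies stability, with no contacts other than the $z_j$.

*Item 1.* Here $p=k$ and there is no balance equation, so the count is zero. If $u$ is a zero, apply this with $m=1$ and $z_1=u$.

*Item 2.* Suppose $\alpha=0$. Since $\varphi_0<0\le\ell$ off the vertices, all of $\pi$ is carried by $\{\ell=g\}$. Then $g(u)=\ell(u)$, which is the corner case.

Suppose $0<\alpha<1$. A contact of $\psi_\alpha$ at $u$ gives the corner case. So does a contact of $\varphi_\alpha$ at $u$, because
$$\varphi_1=\varphi_\alpha/\alpha+\nu(1/\alpha-1)f$$
and $f$ is concave. Hence $u$ is not a contact point.

Off the vertices, contacts of $\psi_\alpha$ have $g\ge0$ and contacts of $\varphi_\alpha$ have $g<0$. The two kinds are therefore distinct. The parameters $(\alpha,\ell)$ give $p=k+1$, so with (5) the count is zero.

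*Item 3.* Let $\mathcal X_0$ be the support of the vector $\int q\,d\pi_Y$. Since $\psi_1=0$, we have $\ell(e_x)=0$ for $x\in\mathcal X_0$. By the maximizing property, there is a linear function $\tilde\ell\ge g$ on the face spanned by $\mathcal X_0$, with equality on the support of $\pi_Y$.

The pair $(\ell,\tilde\ell)$ has $(k-|\mathcal X_0|)+|\mathcal X_0|=k$ parameters. All vertex atoms belong to $\pi_Y$, and each one sets a coefficient of $\tilde\ell$ to zero. As in item 2, the two kinds of contacts are distinct, and a contact at $u$ would give the corner case. With (5), the count is $-1$. ∎

**Proof of Lemma 6.** Let $S^+$ have three outputs. The first two have probabilities $(t,2t)$ under input $x$ and $(\frac13,\frac13)$ under every other input. The third takes the remaining mass. Let $S^-$ merge the first two outputs.

Put $P=(\frac13,\frac23)$, $P'=(\frac12,\frac12)$, $r=3tq_x$ and $r'=\frac23(1-q_x)$. With $D(\cdot\|\cdot)$ denoting relative entropy,
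$$f_{S^+}(q)-f_{S^-}(q)=rD(P\|P')-(r+r')\,D\Big(\frac{rP+r'P'}{r+r'}\,\Big\|\,P'\Big).$$
Take $\theta=1/(3tD(P\|P'))$. Then $0\le\chi_x^t\le q_x$. On $\{q_x\le1-\eta\}$, the last term of the display is $O(t^2)$ with all its derivatives, which gives item 1.

The function $\chi_x^t=\theta I(X;S^+|S^-)$ is a concave function of $q_x$ alone. It vanishes at $q_x=1$, and for small $t$ it exceeds $\frac12$ at $q_x=1-\eta$. This gives item 2. ∎

**Proof of Lemma 7.** For each output $s$, choose $k$ narrow convex open cones $O_{s,i}$ near the ray through $S(s|\cdot)$. Choose them around that ray, so that $S(s|\cdot)$ is a nonnegative combination of any $k$ nonzero vectors taken one from each cone.

Let $b_{s,i}$ be the sum of the columns of $Y$ in $O_{s,i}$. Its norm is bounded away from zero. Hence $S(s|\cdot)=\sum_i\gamma_{s,i}b_{s,i}$ with nonnegative coefficients bounded uniformly in $N$. Put
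$$\xi(y,s)=\sum_i\gamma_{s,i}\mathbf 1\{Y(y|\cdot)\in O_{s,i}\}.$$
Then $\sum_y\xi(y,s)Y(y|\cdot)=S(s|\cdot)$, and $\rho\sum_s\xi(y,s)\le1$ for some fixed $\rho>0$.

For item 1, map $y$ to $s$ with probability $\rho\,\xi(y,s)$, and erase it otherwise.

For item 2, multiply column $y$ by $1-\varepsilon\Theta\sum_s\xi(y,s)$ and append the erasure column $\varepsilon\Theta\mathbf 1$. For large $N$ this is a channel $Y'$, and
$$(f_Y-f_{Y'})/\varepsilon=\Theta\sum_{s,y}\xi(y,s)\,\kappa(Y(y|\cdot),\cdot).$$
The function $\kappa$ is homogeneous and is smooth at positive columns. So the right side is arbitrarily close to $\Theta f_S$, uniformly in $N$, when the cones are close enough to the rays. Let the cones approach the rays sufficiently slowly as $N\to\infty$. ∎

**Proof of Proposition 2.** Write $\ell'=\ell/\bar\alpha$ and $\ell_N'=\ell_N/\bar\alpha_N$. We seek channels with
$$f_J=f_Y-\varepsilon h_N,\qquad f_K=f_J+\varepsilon c_N .$$
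Condition (2) then says that the following four functions are nonnegative:
$$\ell_N'-h_N,\qquad h_N-g_N,\qquad \alpha_N(c_N-h_N+g_N),\qquad h_N+\nu_Nf_Y-\alpha_Nc_N .\tag{6}$$

Let $\Gamma_Y$ and $\Gamma_Z$ be the sets of nonvertex zeros of $\ell-\psi_\alpha$ and $\ell-\varphi_\alpha$. They are finite. They are disjoint, since $g\ge0$ on the first and $g<0$ on the second. Let $\Gamma=\Gamma_Y\cup\Gamma_Z$. Split the vertices into $V_0$, where $\ell=0$, and $V_+$, where $\ell>0$.

*Step 1: A space of corrections.* The polynomial
$$\prod_{z\in\Gamma\cup V_0\cup V_+}\Big(\|q-z\|^2+\sum_{x:z_x=0}q_x\Big)$$
is stable. By Lemma 3, elements of $\mathcal V$ realize all jets on $\Gamma$. Approximate the polynomial in $\mathcal V$, and correct the jets on $\Gamma$ to zero. Lemma 5 gives a stable $\sigma\in\mathcal V$ whose zeros are $\Gamma$ and the vertices.

Choose positive channels $S_1,\dots,S_m$ such that the $f_{S_j}$ are linearly independent, and their span $\mathcal W$ contains $\sigma$ and realizes all jets on $\Gamma$. Let $S_0=\bigoplus_j\frac1mS_j$, and let $\rho$ be its constant from Lemma 7(1). Call $\sum_j\beta_jf_{S_j}$ *small* if every $|\beta_j|<\min\{1,\nu\rho/m\}$.

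*Step 2: The limiting functions.* Let $\chi=\sum_x\ell'(e_x)\chi_x^t$. Then $0\le\chi\le\ell'$. By mixing the pairs of Lemma 6, we can write $\chi=\theta(f_{S^+}-f_{S^-})$ with $\theta\geq0$ and $S^-$ a degraded version of $S^+$.

As $t\to0$, the jets of $\chi$ on $\Gamma$ tend to those of $\ell'$. So there is $r_t\in\mathcal W$, with $r_t\to0$, such that $\chi+r_t$ has exactly the jets of $\ell'$ on $\Gamma$. For $\tau\in(0,1]$, define
$$h=\chi+r_t-\tau\sigma,\qquad \alpha c=h+\nu f-\tau\sigma .$$
The limiting forms of (6) are
$$\ell'-h,\qquad h-g,\qquad \bar\alpha h-\varphi_\alpha-\tau\sigma,\qquad\tau\sigma .\tag{7}$$
The fourth is stable. We make the other three stable by choosing $\eta$, then $\tau$, then $t$.

For $e_x\in V_+$, let $O_x=\{q_x>1-\eta\}$. The functions $g,f,\sigma,r_t$ vanish at $e_x$. They are bounded in absolute value by a constant times $1-q_x$, uniformly for small $t$. Choose $\eta$ so small that the closure of $O_x$ misses $\Gamma$ and that, by Lemma 6(2), the second and third functions in (7) are at least $1-q_x$ on $O_x$. This holds for all $\tau\le1$ and all small $t$.

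Next choose $\tau$ so small that $2\tau\sigma$ is small and that
$$\ell'-g-\tau\sigma\qquad\text{and}\qquad\ell-\varphi_\alpha-(1+\bar\alpha)\tau\sigma\tag{8}$$
are stable, with zero sets $\Gamma_Y\cup V_0$ and $\Gamma_Z\cup V_0$. Lemma 5 allows this, because $\sigma$ has zero jet at these points.

Finally let $t\to0$. Outside the sets $O_x$, we have $h\to\ell'-\tau\sigma$. So the first three functions in (7) converge there to $\tau\sigma$ and to the two functions in (8). Each has zero jet at the zeros of its limit. Lemma 5 makes them stable on this set.

On $O_x$, write the first function as $(\ell'-\chi)+(\tau\sigma-r_t)$. The first summand is nonnegative, and it is positive at $e_x$. For small $t$, the second summand vanishes at $e_x$ and is positive elsewhere on $O_x$. Their sum is therefore positive.

Fix $t$ so that all of this holds and both $r_t-\tau\sigma$ and $r_t-2\tau\sigma$ are small. The four functions in (7) are now stable. Their nonvertex zeros are $\Gamma$, $\Gamma_Y$, $\Gamma_Z$ and $\Gamma$, respectively.

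*Step 3: The channels.* Put
$$P=\theta f_{S^+}+\sum_jf_{S_j}+\frac\theta\alpha f_{S^-}+\frac{\nu\rho}\alpha f_{S_0}.$$
For every large $\Theta$, we have $P=\Theta f_S$ for a positive mixture $S$. Lemma 7(2) gives a channel $Y'$ with erasure probability $\varepsilon\Theta$ and $(f_Y-f_{Y'})/\varepsilon\to P$.

Let $w=\sum_j\beta_jf_{S_j}$ and $w'=\sum_j\beta_j'f_{S_j}$, with $|\beta_j|\le1$ and $|\beta'_j|\le\nu_N\rho/m$. Form $J$ and $K$ from $Y'$ by replacing part of its erasure probability with the components below. Each component is used with probability $\varepsilon$ times its weight. We fix $\Theta$ larger than the total weight.

| Weight | Component of $K$ | Component of $J$ |
|---|---|---|
| $\theta$ | $S^-$ | $S^-$ |
| $1-\beta_j$, for each $j$ | $S_j$ | $S_j$ |
| $\theta/\alpha_N$ | $S^+$ | $S^-$ |
| $\nu_N/\alpha_N$ | $Y$ | $\rho S_0$ |
| $(\nu_N\rho/m+\beta_j')/\alpha_N$, for each $j$ | $S_j$ | erasure |

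In every row, the component of $J$ is a degraded version of the component of $K$. Hence $J$ is a degraded version of $K$. Adding mutual informations gives
$$h_N=\chi+w+E_N,\qquad\alpha_Nc_N=\chi+w'+\nu_Nf_Y,$$
where $E_N\to0$ does not depend on $w$ or $w'$.

*Step 4: Exact contact.* The nonnegative functions
$$\ell_N'-g_N\qquad\text{and}\qquad\ell_N+\alpha_Ng_N+\nu_Nf_Y\tag{9}$$
converge to the stable functions $\ell'-g$ and $\ell-\varphi_\alpha$. For $z\in\Gamma_Y$, let $z_N\to z$ be the critical point of the first function given by Lemma 5. For $z\in\Gamma_Z$, use the second function.

The jet map of $\mathcal W$ at the points $z_N$ converges to the surjective jet map on $\Gamma$. We can therefore choose
$$w=w_N\to r_t-\tau\sigma,\qquad w'=w'_N\to r_t-2\tau\sigma$$
so that both $\chi+w_N+E_N$ and $\chi+w_N'$ have the jet of $\ell_N'$ at every $z_N$. The limits are small, so Step 3 applies for large $N$. Moreover, $h_N\to h$ and $c_N\to c$.

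The functions (6) thus converge to the stable functions (7). We check them at the points required by Lemma 5.

- The first and fourth have zero jet at every $z_N$.
- For $z\in\Gamma_Y$, the second has the same jet at $z_N$ as the first function in (9).
- For $z\in\Gamma_Z$, the third has the same jet at $z_N$ as the second function in (9).
- At a vertex, the first equals $\ell_N'\ge0$ and the others vanish.

In each case the point is critical and the value is nonnegative. By Lemma 5, all four functions in (6) are nonnegative on $\Delta$. ∎

## Appendix C. Proof of the Result in Section 5

**Proof of Proposition 3.** Choose distinct small $s,s'>0$, and put
$$z_x=(1-s)e_x+su,\qquad z_x'=(1-s')e_x+s'u .$$
By symmetry, $f(z_x)$ and $f(z_x')$ do not depend on $x$. Take $s,s'$ small enough that $f(z_x)+f(z_x')<f(u)$.

A centered Gaussian measure is supported on the common kernel of its zero-variance functionals. By Lemma 4 and the Weierstrass theorem, the support of $g$ in the uniform norm therefore contains every continuous function that vanishes at the vertices. Hence, for any $B>1$, the following event has positive probability:
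$$\|g\|_\infty<B+1,\qquad |g(u)|<1,\qquad g(z_x)>B\ \text{ and }\ g(z_x')<-B\ \text{ for all }x .$$
On this event, the same inequalities hold for $g_N$ when $N$ is large.

Let $X$ be uniform. Let $U$ and $V$ be uniform, with $X$ having conditional laws $z_x'$ given $U$ and $z_x$ given $V$. Both sum rate bounds of UVOB are then at least $\Sigma:=f_Z(u)+\varepsilon(B-1)$.

Put $R_Y=I(U;Y)$ and $R_Z=\Sigma-R_Y$. Then $R_Z\to f(z_x')>0$, while $I(V;Z)\to f(u)-f(z_x)>f(z_x')$. So this pair lies in UVOB for large $N$, and $G(\mu_N)\ge\Sigma$.

On the other hand, taking $\alpha=\frac12$ in Lemma 1 gives
$$T(\mu_N)\le\max_\Delta F_{1/2}+\varepsilon(B+1)/2 .$$
The maximizers of $F_{1/2}$ tend to $u$, which maximizes $f$, and $(F_{1/2}-f)/\varepsilon$ converges uniformly. Therefore
$$\max_\Delta F_{1/2}=F_{1/2}(u)+o(\varepsilon)\le f_Z(u)+\varepsilon\big(\nu f(u)+\tfrac12\big)+o(\varepsilon).$$
It follows that
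$$G(\mu_N)-T(\mu_N)\ge\varepsilon\big(B/2-2-\nu f(u)\big)-o(\varepsilon).$$
Choose $B>6+2\nu f(u)$. ∎
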